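# Worst-Case Łojasiewicz Exponents for Sparse GCCA over Generalized Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Łojasiewicz exponent $\theta\in(0,1/2]$ of smoothed $\ell_{2,1}$-sparse generalized canonical correlation analysis (GCCA). Jiang, Liu and Xiao showed that their smooth locally exact penalty inherits the exponent of the constrained problem, but did not estimate it. For $n$ features, $p$ columns and a constraint matrix of rank $r$, we prove that $\log_2(1/\theta)\le\min\{4rp+2,\ 2n\log_2(6p+12)\}$ at every stationary point. For $p\ge2$, $5p\le r\le n$ and a small smoothing parameter, we construct instances with at most $n$ features and rank at most $r$ in which $\log_2(1/\theta)=\Omega(\min\{n,rp\})$ at a global minimizer. In this range, the worst exponent is therefore $2^{-\Theta(rp)}$ once $n\ge rp$. For positive definite constraint matrices of order at most $r$, it lies between $2^{-O(r\log p)}$ and $2^{-\Omega(r)}$. No locally exact penalty with a Lipschitz gradient that agrees with the objective on the manifold removes this degeneracy.

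## 1 Introduction

We consider the following problem with generalized orthogonality constraints:

$$
\min_{X\in\mathbb R^{n\times p}}\ f(X):=-\frac12\operatorname{tr}(X^\top\Sigma X)+\gamma\sum_{i=1}^n s_\mu(\|X_{i\cdot}\|)\qquad\text{s.t.}\quad X^\top MX=I_p. \tag{SGCCA}
$$

Here $s_\mu(t)=t$ for $t>\mu/2$, and $s_\mu(t)=t^2/\mu+\mu/4$ otherwise. The data satisfy the following conditions.

**Assumption 1.1 (The blanket assumption).** The matrix $\Sigma$ is positive semidefinite. Its $n$ indices, the *features*, are partitioned into at least two *views*, and $M$ is the corresponding block diagonal part of $\Sigma$. Moreover, $\operatorname{rank}M\ge p$ and $\gamma,\mu>0$.

This smoothed form of sparse GCCA is the motivating example and the second test problem of Jiang, Liu and Xiao [8]. (We sum over all $n$ rows, in accordance with their definition of the $\ell_{2,1}$-norm.) When a view has more features than samples, $M$ is singular. To handle this case, they minimize the penalty function

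$$
h(X):=f(\mathcal A(X))+\frac\beta4\|X^\top MX-I_p\|^2,\qquad \mathcal A(X):=X\Big(\frac32I_p-\frac12X^\top MX\Big). \tag{SLEP}
$$

For twice differentiable objectives and large $\beta$, they prove that $h$ inherits the Łojasiewicz exponent of the constrained problem. This exponent governs local error bounds and the convergence rates of descent methods. The strength of their theorem therefore depends on the following question.

**Problem 1.2.** How small can the Łojasiewicz exponent of (SGCCA) be? Does the singularity of $M$ affect it, and can another penalty function improve it?

### 1.1 Existing works

The known exponents of neighboring problems do not depend on the dimension. For $\gamma=0$, the problem reduces to an eigenvalue problem, whose exponent is $1/2$ by Liu, Wu and So [13]. Unconstrained least squares with an $\ell_{2,1}$ term also has exponent $1/2$ [12, 16]. Every quadratic on a sphere admits the exponent $1/4$ [6]. Recent work on a single quadratic constraint treats piecewise linear-quadratic objectives [2] and generalized trust-region problems [18]. Worst-case exponents for matrix factorization are computed in [5, 9]. For $M=I_n$, the transfer of exponents to the penalty function is due to Xiao and Liu [17].

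None of these results covers (SGCCA) with $p\ge2$, where the objective is not piecewise quadratic. General bounds for polynomial and semialgebraic functions [1, 3] are exponential in the number of variables, which here is $np$. For unstructured polynomials, chains of repeated powers show that exponential degeneracy occurs [10]. We know of no earlier example of this kind for (SGCCA), and of no bound independent of $n$.

### 1.2 Motivation

The constraint in (SGCCA) consists of only $p(p+1)/2$ equations, so for fixed $p$ a long chain of multiplications has to come from the regularizer. Equality in $\|x\|+\|x'\|\ge\|x+x'\|$ forces $x$ and $x'$ to be parallel, which is a bilinear relation when $p\ge2$. The concave part of $f$ can keep the direction of $y=x+x'$ free, since

$$
\|x\|+\|x'\|-\tfrac12\|y\|^2=\tfrac12+\big(\|x\|+\|x'\|-\|y\|\big)-\tfrac12(\|y\|-1)^2 .
$$

However, the last term has the wrong sign and produces saddle points. To obtain minimizers, we design bilinear systems whose own equations imply $\|y\|=1$.

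The rank enters because one linear relation among the rows of $X$ imposes $p$ scalar equations. A constraint matrix of rank $O(p)$ can thus encode a product of matrices of size proportional to $p$. We extract $\Omega(p^2)$ successive squarings from that product. The indexing is inspired by Strassen's degeneration of matrix multiplication to independent scalar products [15].

### 1.3 Contributions

Let $\mathcal L(n,r,p)$ be the supremum of $\log_2(1/\theta)$ over all stationary points of all instances with $p$ columns, at most $n$ features and $\operatorname{rank}M\le r$. Let $\mathcal L_+(n,p)$ be the corresponding supremum over instances with at most $n$ features and $M\succ0$. For $p\ge2$ and $5p\le r\le n$, we prove

$$
\begin{aligned}
c_0\min\{n,rp\}&\le\mathcal L(n,r,p)\le\min\{2n\log_2(6p+12),\ 4rp+2\},\\
c_0n&\le\mathcal L_+(n,p)\le2n\log_2(6p+12),
\end{aligned}\tag{1}
$$

where $c_0>0$ is an absolute constant. The lower bounds hold at global minimizers of two-view instances, for any prescribed $\gamma$ and all sufficiently small $\mu$. Within the stated range, (1) has three consequences.

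- Two columns suffice for exponential degeneracy: $\mathcal L(n,r,2)=\Theta(r)$. By contrast, $\theta\ge1/4$ for one column.
- If $n\ge rp$, then $\mathcal L(n,r,p)=\Theta(rp)$, however many features there are.
- At a given rank, singularity makes the worst case worse for large $p$: if $n\ge rp$, then $\mathcal L(n,r,p)/\mathcal L_+(r,p)=\Omega(p/\log p)$.

### 1.4 Organization

Section 2 gives the definitions and an algebraic estimate. Section 3 proves (1). Section 4 applies the results to penalty methods, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|X\|_{2,1}$ for the sum of the row norms. The rows of $X$ and $Y$, regarded as column vectors, are $x_i$ and $y_i$. Coordinate vectors are $e_k$, and semicolons denote vertical stacking.

The feasible set is $\mathcal S_M$, and $\mathcal R(X):=X(X^\top MX)^{-1/2}$. The minimum value is $f^*$ and the set of global minimizers is $\mathcal X^*$. In local estimates, the constants $c,C>0$ and those in $O(\cdot)$ may depend on the instance.

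In the Euclidean metric, the Riemannian gradient is

$$
\operatorname{grad}f(X)=\nabla f(X)+MX\Lambda(X),
$$

where the symmetric matrix $\Lambda(X)$ minimizes the norm of the right-hand side. It is continuous on $\mathcal S_M$ because $MX$ has full column rank. Any other smooth metric, including that of [8], changes $\|\operatorname{grad}f\|$ only by locally bounded factors.

### 2.2 Łojasiewicz exponents and flat minimizers

We use the convention of [8], in which smaller exponents are worse.

**Definition 2.1.** The problem *admits the exponent* $\theta\in(0,1/2]$ at a stationary point $X^*$ if

$$
\|\operatorname{grad}f(X)\|\ge c\,|f(X)-f(X^*)|^{1-\theta}
$$

for all $X\in\mathcal S_M$ near $X^*$. Its *Łojasiewicz exponent* $\theta(X^*)$ is the supremum of the admitted exponents. For unconstrained functions we use the ordinary gradient.

**Definition 2.2.** A global minimizer $X^*$ is *flat of order $K$* if there are points $X_t\in\mathcal S_M\setminus\mathcal X^*$ with $X_t\to X^*$ as $t\downarrow0$ and

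$$
f(X_t)-f^*=O\big(\operatorname{dist}(X_t,\mathcal X^*)^K\big).
$$

The classical argument of Łojasiewicz links the two notions.

**Proposition 2.3.** Let $\varphi$ have a locally Lipschitz gradient on $\mathcal S_M$ or on an open set. Suppose it admits the exponent $\theta$ at a local minimizer $X^*$ with value $\varphi^*$. Then, near $X^*$,

$$
\operatorname{dist}(X,\{\varphi=\varphi^*\})\le C(\varphi(X)-\varphi^*)^\theta .
$$

In particular, $\theta(X^*)\le1/K$ at a minimizer of (SGCCA) that is flat of order $K$.

*Proof.* Along the negative gradient flow, $(\varphi-\varphi^*)^\theta$ decreases by at least $c\theta$ per unit length while it is positive. A trajectory starting close to $X^*$ therefore stays close and has length at most $(\varphi(X)-\varphi^*)^\theta/(c\theta)$. Its limit is stationary, so the gradient inequality forces the limiting value to be $\varphi^*$. Applying the bound to $X_t$ gives $K\theta\le1$. ∎

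### 2.3 A degree bound

The next estimate combines the intersection-theoretic bound of Ein and Lazarsfeld [4] with the valuative approach of Lejeune-Jalabert and Teissier [11]. See [7] for polynomials with an isolated zero. We include a proof because the variety involved may be singular.

**Proposition 2.4.** Let $\Phi$ be a nonconstant regular function on a Zariski open set $\mathcal U\subset\mathbb C^N$. Suppose that the closure $\mathcal G\subset\mathbb P^{2N}$ of the graph of $\nabla\Phi$ has degree at most $d$. For every compact $\mathcal K\subset\mathcal U$ and every $v\in\mathbb C$,

$$
|\Phi(x)-v|^{d}\le C\|\nabla\Phi(x)\|^{d+1}
$$

holds for all $x\in\mathcal K$ with $|\Phi(x)-v|$ sufficiently small.

*Proof.* By compactness, it suffices to work near one point $x_0$ with $\Phi(x_0)=v$. Identify $\mathcal U$ with the graph, which is open in $\mathcal G$. Let $\nu:\widetilde{\mathcal G}\to\mathcal G$ be the normalized blow-up of the ideal generated by the $N$ gradient coordinates. Write its exceptional divisor as $E=\sum_i m_iE_i$.

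The classes $L=\nu^*\mathcal O(1)$ and $L'=L-E$ are globally generated. Their sum is ample, since together they define a finite map to $\mathbb P^{2N}\times\mathbb P^{N-1}$. For each $i$, the integers $E_i\cdot L^j\cdot L'^{\,N-1-j}$ are thus nonnegative and not all zero. Hence

$$
d\ge L^N-L'^{\,N}=\sum_i m_i\sum_{j=0}^{N-1}E_i\cdot L^j\cdot L'^{\,N-1-j}\ge\sum_i m_i .
$$

Suppose $E_i$ meets $\nu^{-1}(x_0)$. By the chain rule, the differential of $\Phi\circ\nu$ vanishes to order at least $m_i$ along $E_i$ at a general point. So $\Phi\circ\nu$ is constant on the irreducible set $E_i\cap\nu^{-1}(\mathcal U)$, with value $v$. It follows that $\Phi\circ\nu-v$ vanishes along $E_i$ to order at least $m_i+1$.

Let $u$ be a local equation of $E$, so that $|u|$ is comparable to $\|\nabla\Phi\circ\nu\|$. Since $d(m_i+1)\ge(d+1)m_i$, the function $(\Phi\circ\nu-v)^d/u^{d+1}$ has no polar divisor through $\nu^{-1}(x_0)$. By normality it is regular near that fiber. Properness of $\nu$ now gives the inequality near $x_0$. ∎

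## 3 Theoretical results

### 3.1 Guaranteed exponents

We begin with the upper bounds in (1).

**Theorem 3.1.** Under Assumption 1.1, let $r=\operatorname{rank}M$. Every stationary point $X^*$ of (SGCCA) satisfies

$$
1/\theta(X^*)\le\min\{2^{4rp+2},\ (6p+12)^{2n}\}.
$$

*Proof.* Divide $f$ by $\gamma$. Write $M=H^\top H$, where $H\in\mathbb R^{r\times n}$ has columns $h_i$. If $Mx=0$, the part $x'$ of $x$ in any one view satisfies $x'^\top\Sigma x'=0$, so $\Sigma x=0$. Thus $\Sigma/\gamma=H^\top\Omega H$ for a symmetric matrix $\Omega$.

Let $X$ be feasible and near $X^*$. Put $G=\operatorname{grad}f(X)$, $\Lambda=\Lambda(X)$ and

$$
a_i=\max\{\|x_i\|,\mu/2\},\qquad J=\{i:a_i>\mu/2\}.
$$

The function $s_\mu(\|\cdot\|)$ has value $\|x_i\|^2/(2a_i)+a_i/2$ and gradient $x_i/a_i$ at $x_i$.

*The bound in terms of the rank.* Set $U=HX$, $W=\Omega U-U\Lambda$ and $w_i=W^\top h_i$. The rows of $G$ are then $g_i=x_i/a_i-w_i$. Consider the cubic polynomial

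$$
\Phi_J=-\tfrac12\operatorname{tr}(U^\top\Omega U)+\tfrac12\langle\Lambda,U^\top U-I_p\rangle+\langle W,U\rangle-\tfrac12\sum_{i=1}^n a_i\big(\|W^\top h_i\|^2-1\big).
$$

Its variables are $U$, $W$, the symmetric matrix $\Lambda$ and $(a_i)_{i\in J}$. The remaining $a_i$ are fixed at $\mu/2$. At the point just constructed,

$$
\partial_U\Phi_J=0,\qquad\partial_\Lambda\Phi_J=0,\qquad\partial_W\Phi_J=\sum_i a_ih_ig_i^\top,\qquad f(X)-\Phi_J=\tfrac12\sum_i a_i\|g_i\|^2 .
$$

For $i\in J$, the vector $x_i/a_i$ has norm one, so $\partial_{a_i}\Phi_J=(1-\|w_i\|^2)/2=O(\|G\|)$.

Apply Carathéodory's theorem to the conic combination

$$
\sum_{i\in J}(a_i-\mu/2)\,(1,h_iw_i^\top)\in\mathbb R^{1+rp}.
$$

It gives new values $a_i'\ge\mu/2$ with the same combination, exceeding $\mu/2$ only on a set $J'\subset J$ of size at most $rp+1$. These values are bounded because their sum is unchanged. Since $\|w_i\|^2=\langle h_iw_i^\top,W\rangle$, the replacement changes neither the value of the polynomial nor the partial derivatives above. We obtain a point in a fixed compact set at which

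$$
\nabla\Phi_{J'}=O(\|G\|),\qquad \Phi_{J'}=f(X)+O(\|G\|^2).
$$

The polynomial $\Phi_{J'}$ has at most $3rp+p(p+1)/2+1\le4rp+1$ variables. By Bézout's theorem, its gradient graph has degree at most $d=2^{4rp+1}$. There are finitely many sets $J'$, and $G\to0$ as $X\to X^*$. Proposition 2.4 therefore yields

$$
|f(X)-f(X^*)|\le C\|G\|^{1+1/d}+C\|G\|^2 .
$$

Hence the exponent $1/(d+1)$ is admitted.

*The bound in terms of the number of features.* Multiplying $X$ on the right by an orthogonal matrix preserves feasibility, $f$ and $\|G\|$. We may thus assume that $\Lambda=\operatorname{Diag}(\lambda)$, with $X$ in a fixed compact set. Consider

$$
\Theta_J=\tfrac12\sum_{k=1}^p (Xe_k)^\top\big(\operatorname{Diag}(\omega)-\Sigma/\gamma+\lambda_kM\big)Xe_k-\tfrac12\sum_{k=1}^p\lambda_k+\tfrac12\sum_{i=1}^n\frac1{\omega_i}.
$$

Its variables are $X$, $\lambda$ and $(\omega_i)_{i\in J}$, and the remaining $\omega_i$ equal $2/\mu$. At $\omega_i=1/a_i$ we have $\Theta_J=f(X)$ and $\partial_X\Theta_J=G$, while the other partial derivatives vanish. These points lie in a compact subset of the domain of $\Theta_J$.

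Let $m=\#J+p\le2n$ and $N=np+m$. The degree of the gradient graph is the number of its points on $N$ general affine hyperplanes. Split the $2N$ coordinates into the $m$ coordinates $(\omega,\lambda)$ and the rest. The hyperplanes and the $np$ equations for $\partial_X\Theta_J$ have degree at most one in each group. After clearing denominators, the other $m$ equations have degree at most two in each group. The bihomogeneous Bézout theorem [14] bounds the number of isolated solutions by

$$
2^m\binom{2np+2m}{m}\le2^{2n}\binom{2np+4n}{2n}\le\big(2\mathrm e(p+2)\big)^{2n}\le(6p+12)^{2n}-1 .
$$

Proposition 2.4 gives the second bound. ∎

For one column, a much better bound follows from the theorem of Gao, Liu, Chen and Yuan [6]: a quadratic polynomial on a sphere admits the exponent $1/4$ at every stationary point.

**Proposition 3.2.** If $p=1$, then $\theta(X^*)\ge1/4$ at every stationary point.

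*Proof.* Finitely many closed polyhedra cover $\mathbb R^n$, and on each of them $f$ agrees to first order with a quadratic $\psi$. This quadratic is a function of $u=Hx$ plus a convex quadratic. Only the polyhedra containing $X^*$ matter.

In linear coordinates $(u,z)$ with $z\in\ker H$, the feasible set is a sphere times $\ker H$. Convexity of the second part and $\partial_z\psi(X^*)=0$ allow us to complete the square:

$$
\psi=\tilde\psi(u)+\|A(z-z(u))\|^2,
$$

with $\tilde\psi$ quadratic and $z(u)$ affine. In the coordinates $(u,z-z(u))$, the two summands involve separate variables and admit the exponents $1/4$ and $1/2$. ∎

### 3.2 From bilinear systems to sparse GCCA

We now specify the systems that can be encoded in global minimizers. Consider matrices with $p$ columns,

$$
Y(\eta)=Y_*+\sum_i\eta_iY_i,\qquad V(\eta)=\sum_i\eta_iV_i,\qquad \rho(\eta,\Xi)=V(\eta)-\Xi\,Y(\eta).
$$

The unknowns are the scalars $\eta_i$ and the entries of $\Xi$ in a prescribed set $\mathcal E$ of positions. The other entries of $\Xi$ are zero. The *height* $\sigma$ is the number of rows of $(Y;V)$, and the *size* $\tau$ is the number of unknowns. Put

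$$
\operatorname{def}(Y):=\sum_b\big|\|y_b\|-1\big|+\|Y^\top Y-Y_*^\top Y_*\|.
$$

**Definition 3.3.** The system is *certified of order $D\ge1$* if the following hold, where $\ell$ is a functional that selects one matrix entry.

1. Each $\eta_i$ occurs in between one and six columns of $(Y;V)$, and each entry involves at most four of the $\eta_i$.
2. Near the origin, $\operatorname{def}(Y(\eta))\le C\|\rho(\eta,\Xi)\|$.
3. Every zero of $\rho$ near the origin satisfies $\ell(Y(\eta)-Y_*)=0$.
4. Along a continuous curve $(\eta(t),\Xi(t))$ starting at the origin, we have $\operatorname{def}(Y)=0$, $|\ell(Y-Y_*)|\ge t/2$ and $\rho=O(t^D)$ for small $t\ge0$.

The system is *spanning* if, along this curve, the following vectors are constant-coefficient linear combinations of $e_1,\dots,e_p$ and the rows of $Y$: all $\eta_ie_k$ such that $\eta_i$ occurs in column $k$, and all $\Xi_{ab}y_b$ with $(a,b)\in\mathcal E$.

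The next proposition is the main reduction. The rank of the resulting instance is controlled by the height alone.

**Proposition 3.4.** Given a certified system of order $D$ and any $\gamma>0$, there is a two-view matrix $\Sigma$ with at most $28\tau+4\sigma+4p$ features and $\operatorname{rank}M\le52\sigma+2p$ that has the following property. For all sufficiently small $\mu$, (SGCCA) has a global minimizer that is flat of order $2D$.

If the system is spanning, the rank bound can be replaced by $M\succ0$.

*Proof.* For $s>0$, the substitution $(X,\Sigma,\gamma,\mu)\mapsto(X/s,s^2\Sigma,s\gamma,\mu/s)$ preserves the problem. It therefore suffices to construct an instance for one small $\gamma$. Let $q$ be the number of rows of $Y$.

**Step 1: rank-one terms.** Let $J_i$ be the set of columns in which $\eta_i$ occurs. By condition 1, each $J_i$ meets fewer than $24\sigma$ of the others. Greedy coloring gives colors $\chi(i)\in\{1,\dots,24\sigma\}$ such that sets of the same color are disjoint.

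Regard $Y$ as an independent variable. We list *terms*, each consisting of a scalar unknown $\xi_j$, a vector $c_j\in\mathbb R^q\times\mathbb R^{\sigma-q}\times\mathbb R^{24\sigma}$ and a direction $w_j\in\mathbb R^p$.

| $\xi_j$ | $c_j$ | $w_j$ |
|---|---|---|
| $\eta_i$ | $(0;\,0;\,\sqrt{\#J_i}\,e_{\chi(i)})$ | $\sum_{k\in J_i}e_k/\sqrt{\#J_i}$ |
| $\eta_{ik}$, for $k\in J_i$ | $(Y_ie_k;\,V_ie_k;\,-e_{\chi(i)})$ | $e_k$ |
| $\Xi_{ab}$, for $(a,b)\in\mathcal E$ | $(0;\,-e_a;\,0)$ | $y_b$ |

A term is *fixed* if its direction is a constant unit vector, and *attached to $b$* if its direction is the variable row $y_b$.

Give the listed terms a small common weight $\alpha_j>0$. Then add $p$ fixed terms and one term attached to each $b$, all with $c_j=0$ and positive weights, so that

$$
\sum_{j\text{ fixed}}\alpha_jw_jw_j^\top=I_p,\qquad\sum_{j\text{ attached to }b}\alpha_j=1 .\tag{2}
$$

The added fixed terms come from the spectral decomposition of the positive definite remainder. The total number of terms is $N\le7\tau+\sigma+p$. Define

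$$
\hat\rho(\xi,Y)=\sum_j\xi_jc_jw_j^\top-(Y-Y_*;\,0;\,0).
$$

By the coloring, the entries of the third block are zeros and the differences $\eta_i-\eta_{ik}$. When these vanish, $\hat\rho=(Y(\eta)-Y;\,V(\eta)-\Xi Y;\,0)$. Near $(0,Y_*)$ it follows that

$$
\|Y-Y(\eta)\|+\|\rho(\eta,\Xi)\|\le C\|\hat\rho\|,\qquad\operatorname{def}(Y)\le\kappa\|\hat\rho\|,\tag{3}
$$

where the second inequality uses condition 2. Fix $\varepsilon>0$ with

$$
\varepsilon\big(\kappa\|Y_*\|_2+3\|Y_*\|_2^2\big)\le\tfrac12 .\tag{4}
$$

**Step 2: the instance.** Let $\bar X\in\mathbb R^{2N\times p}$ have two rows $x_j^+,x_j^-$ for each term. Define $F$, $Y$ and $B$ by

$$
F=\sum_{j\text{ fixed}}w_j(x_j^++x_j^-)^\top,\qquad y_b=\sum_{j\text{ attached to }b}(x_j^++x_j^-),
$$

$$
B=\gamma\sum_jc_j(x_j^+-x_j^-)^\top-(Y-Y_*F;\,0;\,0).
$$

Each is a constant matrix times $\bar X$. We can therefore define symmetric matrices $S_0,S,T$ by

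$$
\begin{aligned}
\bar X^\top S_0\bar X&=F^\top(I_p-\varepsilon Y_*^\top Y_*)F+\varepsilon Y^\top Y,\\
\bar X^\top S\bar X&=\bar X^\top S_0\bar X+B^\top B,\\
\bar X^\top T\bar X&=\tfrac12\bar X^\top S_0\bar X+2\gamma(F^\top F+Y^\top Y).
\end{aligned}
$$

The rows of $Y_*$ are unit vectors, so (4) gives $\bar X^\top S_0\bar X\succeq\varepsilon(F^\top F+Y^\top Y)$. Thus $0\preceq T\preceq S_0\preceq S$ when $4\gamma\le\varepsilon$. Set

$$
\Sigma=\frac12\begin{pmatrix}S&T\\T&S\end{pmatrix}\succeq0,\qquad M=\frac12\begin{pmatrix}S&0\\0&S\end{pmatrix}.
$$

There are $4N$ features, and $\operatorname{rank}M\le2(p+q+25\sigma)\le52\sigma+2p$.

**Step 3: a global lower bound.** Write a feasible point as $X=(\bar X+\tilde X;\ \bar X-\tilde X)$. After an orthogonal right multiplication, we may assume that $F$ is symmetric and positive semidefinite. Feasibility gives

$$
E:=I_p-\bar X^\top S_0\bar X=B^\top B+\tilde X^\top S\tilde X\succeq B^\top B .
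$$

Put $\hat w_j=w_j$ for fixed terms, and $\hat w_j=y_b/\|y_b\|$ for terms attached to $b$. If $y_b=0$, use one arbitrary unit vector for all terms attached to $b$. Define the nonnegative quantities

$$
\delta=\operatorname{tr}E,\qquad\Delta=\sum_{j,\pm}\big(\|x_j^\pm\|-\langle x_j^\pm,\hat w_j\rangle\big),\qquad\zeta=\Big(\|F-I_p\|^2+\sum_b(\|y_b\|-1)^2\Big)^{1/2} .
$$

Then $\|\bar X\|_{2,1}=\Delta+\operatorname{tr}F+\sum_b\|y_b\|$. Since $s_\mu(t)\ge t$, the triangle inequality shows that the regularizer is at least $2\gamma\|\bar X\|_{2,1}$. Moreover,

$$
\operatorname{tr}(X^\top\Sigma X)=p+\operatorname{tr}(\bar X^\top T\bar X)-\operatorname{tr}(\tilde X^\top T\tilde X)\le p+\frac{p-\delta}2+2\gamma(\|F\|^2+\|Y\|^2).
$$

With $f_0:=-3p/4+\gamma(p+q)$, these facts give

$$
f(X)\ge f_0+\delta/4+2\gamma\Delta-\gamma\zeta^2 .\tag{5}
$$

We claim that, for sufficiently small $\gamma$, every feasible point satisfies

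$$
\zeta^2\le\Delta+\delta/(8\gamma).\tag{6}
$$

For the rest of this step, the constants in $O(\cdot)$ are independent of $\gamma$ and $X$. Feasibility implies $\varepsilon(\|F\|^2+\|Y\|^2)\le p$, so $\zeta=O(1)$. Suppose (6) fails. Then $\zeta>0$ and $\Delta\le\zeta^2$, and hence

$$
\bar X=O(1),\qquad B=O(\sqrt\gamma\,\zeta),\qquad E=O(\gamma\zeta).
$$

The first block of $B$ gives $Y-Y_*F=O(\sqrt\gamma)$. By the definition of $E$,

$$
F^2-I_p=-E-\varepsilon\big(Y^\top Y-FY_*^\top Y_*F\big).\tag{7}
$$

As $F\succeq0$, we have $\|F-I_p\|\le\|F^2-I_p\|$. Thus $F=I_p+O(\sqrt\gamma)$ and $Y=Y_*+O(\sqrt\gamma)$.

Decompose $\gamma(x_j^+-x_j^-)=\xi_jw_j+v_j$ with $v_j\perp w_j$. Then $\xi=O(\gamma)$, so (3) applies. For every unit vector $\hat w$,

$$
\|x\|^2-\langle x,\hat w\rangle^2\le2\|x\|\big(\|x\|-\langle x,\hat w\rangle\big),
$$

and therefore $v_j=O(\gamma\sqrt\Delta)=O(\gamma\zeta)$. The identity

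$$
\hat\rho(\xi,Y)=B-\sum_jc_jv_j^\top-\big(Y_*(F-I_p);\,0;\,0\big)
$$

now yields $\|\hat\rho\|\le\|Y_*\|_2\|F-I_p\|+O(\sqrt\gamma\,\zeta)$. On the other hand, (3), (7) and $\|F\|_2\le2$ give

$$
\|F-I_p\|\le O(\gamma\zeta)+\varepsilon\kappa\|\hat\rho\|+3\varepsilon\|Y_*\|_2^2\|F-I_p\| .
$$

By (4), both $\|F-I_p\|$ and $\|\hat\rho\|$ are $O(\sqrt\gamma\,\zeta)$. Consequently

$$
\zeta\le\|F-I_p\|+\operatorname{def}(Y)=O(\sqrt\gamma\,\zeta),
$$

which is impossible for small $\gamma$. This proves (6).

From (5) and (6), we obtain $f(X)-f_0\ge\delta/8+\gamma\Delta\ge\gamma\zeta^2$ on all of $\mathcal S_M$.

If $f(X)=f_0$, then $B=0$, $F=I_p$, $\bar X=O(1)$, and each $x_j^\pm$ is parallel to $w_j$. The decomposition above then gives a zero of $\hat\rho$ within $O(\gamma)$ of $(0,Y_*)$. By (3) and condition 3, for small $\gamma$,

$$
\ell(YF^\top-Y_*)=0\quad\text{whenever }X\in\mathcal S_M\text{ and }f(X)=f_0 .\tag{8}
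$$

The matrix $YF^\top$ is invariant under orthogonal right multiplication, so (8) holds without our normalization of $F$. We now fix $\gamma$.

**Step 4: a flat curve.** Along the curve in condition 4, set $\eta_{ik}=\eta_i$ and let the unknowns of the added terms be zero. Evaluate the directions at $Y(\eta(t))$, and put

$$
x_j^\pm(t)=\tfrac12\big(\alpha_j\pm\xi_j(t)/\gamma\big)w_j,\qquad X(t)=(\bar X(t);\bar X(t)).
$$

By (2), we have $F=I_p$, $Y=Y(\eta(t))$ and $B=(0;\rho;0)$. If $\mu<\min_j\alpha_j$ and $t$ is small, all row norms exceed $\mu/2$, and $\|\bar X(t)\|_{2,1}=\sum_j\alpha_j=p+q$. Using $\operatorname{def}(Y)=0$, we find

$$
X(t)^\top MX(t)=I_p+\rho^\top\rho,\qquad f(X(t))=f_0-\tfrac12\|\rho\|^2 .
$$

In particular, $X^*=X(0)$ is a global minimizer and $f^*=f_0$.

The feasible point $X_t=\mathcal R(X(t))$ differs from $X(t)$ by $O(t^{2D})$, so $f(X_t)-f^*=O(t^{2D})$. The polynomial in (8) vanishes on $\mathcal X^*$ and has modulus at least $t/2-O(t^{2D})$ at $X_t$. Hence $\operatorname{dist}(X_t,\mathcal X^*)\ge ct$, and $X^*$ is flat of order $2D$.

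**Step 5: spanning systems.** Write $(F;Y)=Z\bar X$. If the system is spanning, there is a constant matrix $A$ with $\bar X(t)=AZ\bar X(t)$. Replace $S$ by $S+\Pi^\top\Pi$, where $\Pi=I-AZ$.

Step 3 remains valid, because we still have $T\preceq S$ and $E\succeq B^\top B$. Step 4 is unchanged, because $\Pi\bar X(t)=0$. A null vector $x$ of the new matrix satisfies $Zx=0$ and $\Pi x=0$, so $x=0$. Thus $M\succ0$. ∎

The proof also applies to the unsmoothed regularizer $s_0(t)=t$. The flatness is therefore not caused by smoothing.

### 3.3 Two systems of exponential order

The first system uses only two columns. It consists of a chain of gates, each of which raises a small parameter to the fourth power.

**Proposition 3.5.** For $p\ge2$ and $m\ge1$, there is a spanning certified system of order $4^m$ with $\sigma\le12m$ and $\tau\le7m$.

*Proof.* All columns after the second are zero. A gate has unknowns $z=(z_1,z_2,z_3,z_4)$ and the planar vectors

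$$
y=(1-2z_2-4z_3-4z_4,\ \ 2z_1+4z_2+4z_3),
$$

$$
y'=(1-2z_2-2z_4,\ \ 2z_1+2z_2+2z_3+2z_4),
$$

$$
v_1=(z_1-z_3,\ 2z_2),\qquad v_2=(z_2-z_4,\ 2z_3),\qquad v_3=(z_2+2z_3,\ 2z_3+2z_4).
$$

Identify the plane with $\mathbb C$. The gate contributes eight rows to $Y$: the vectors $y,\bar y,y',\bar y'$ and their multiples by $\mathrm i$. These add $2(\|y\|^2+\|y'\|^2)I_2$ to the leading block of $Y^\top Y$. The gate contributes $v_1,v_2,v_3$ to $V$, with residuals $v_1-\xi_1y$, $v_2-\xi_2y$ and $v_3-\xi_3y'$, where $\xi_1,\xi_2,\xi_3$ are entries of $\Xi$.

Let $\pi(t)=(1+t^2)(1+2t+2t^2)$ and $z_k(t)=t^k/\pi(t)$. Substitution gives

$$
y=\frac{(1-t^2,\ 2t)}{1+t^2}=\frac{1+\mathrm it}{1-\mathrm it},\qquad y'=\frac{(1+2t,\ 2t+2t^2)}{1+2t+2t^2}=\frac{1+t+\mathrm it}{1+t-\mathrm it},
$$

$$
v_1=\frac{t\,y}{1+2t+2t^2},\qquad v_2=tv_1,\qquad v_3=\frac{t^2y'}{1+t^2}.
$$

So the residuals vanish on this curve for small $\xi_1,\xi_2,\xi_3$, and $\|y\|=\|y'\|=1$ there.

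The determinants $\det(y,v_1)$, $\det(y,v_2)$ and $\det(y',v_3)$ are locally bounded by a constant times the residual. Their linear parts at $z=0$ are $2z_2$, $2z_3$ and $2z_3+2z_4$, which are independent. By the implicit function theorem, their common zero set near $0$ is exactly the curve $z(t)$, and they bound the distance to it up to a constant. This proves condition 2.

Take $m$ gates, and identify $z_4$ of each gate with $z_1$ of the next. Add one row $(z_4,0)$ to $V$ for the last gate, with no entries of $\Xi$ in that row. Then $\sigma=11m+1$, $\tau=6m+1$, and condition 1 holds.

The small solutions of the gate equations have parameters $t_1,\dots,t_m$ with $z_1(t_{j+1})=z_4(t_j)$, so $t_{j+1}\sim t_j^4$. If the last row also vanishes, all $t_j$ are zero. If instead $t_1=t$, the only residual is $z_4(t_m)=O(t^{4^m})$. Conditions 3 and 4 follow, with $\ell$ selecting the second entry of $y$ in the first gate.

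Finally, each of $y,\bar y,y',\bar y'$ has one simple pole as a function of the gate parameter, and these poles are the four distinct roots of $\pi$. Together with $1$, the four functions span over $\mathbb C$ all quotients $P/\pi$ with $\deg P\le4$. The system is therefore spanning. ∎

The second system performs $m^2$ squarings with only $O(m)$ rows.

**Proposition 3.6.** For $k,m\ge1$ and $p\ge6m-2$, there is a certified system of order $2^{km^2}$ with $\sigma\le10km$ and $\tau\le24km^2$.

*Proof.* We use chain unknowns $u_0,\dots,u_{km^2}$ and blocks $b=0,\dots,k-1$. Within block $b$, write $u_{i,j}=u_{bm^2+im+j}$ for $0\le i,j<m$, and put $u_{i,j}=0$ outside this range. Define $P\in\mathbb R^{m\times(2m-1)}$, $R\in\mathbb R^{(2m-1)\times m}$ and $Q\in\mathbb R^{m\times m}$ by

$$
P_{ia}=u_{i,i+a},\qquad R_{aj}=u_{j-a,j}\quad(|a|<m),\qquad Q_{ij}=u_{bm^2+im+j+1}.
$$

With $s=bm^2+im+j$, entry $(i,j)$ of the equation $Q=PR$ reads

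$$
u_{s+1}=u_s^2+\sum_{d\ne0}u_{i,j+d}\,u_{i-d,j}.\tag{9}
$$

Every nonzero product in the sum has a factor with index greater than $s$. This is the first factor if $d>0$, and the second if $d<0$.

We claim that every sufficiently small solution of all the equations (9) satisfies

$$
\tfrac23u_s^2\le|u_{s+1}|\le2u_s^2\qquad(0\le s<km^2).\tag{10}
$$

Use downward induction on $s$. The inequalities for larger indices imply $|u_{s'}|\le|u_{s+1}|$ for all $s'>s$. The sum in (9) then has modulus at most $m\|u\|_\infty|u_{s+1}|\le|u_{s+1}|/2$, which gives (10).

We next encode $Q=PR$. In each block, let $E$ be a square matrix of order $3m-1$ whose upper right $(2m-1)\times m$ corner is $R$. Its other entries are new unknowns. Put $\Omega=I+E$, and let $U\in\mathbb R^{m\times(2m-1)}$ also consist of new unknowns. The block contributes

$$
\frac1{\sqrt2}\begin{pmatrix}I&\Omega\\I&-\Omega\end{pmatrix}\ \text{ to }Y,\qquad\frac1{\sqrt2}\begin{pmatrix}E^\top&-E\\ [P\ \ 0]&[U\ \ Q]\end{pmatrix}\ \text{ to }V,
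$$

both padded with zero columns. The allowed entries of $\Xi$ connect these rows of $V$ to the rows $[I\ \ \Omega]/\sqrt2$ of the same block. We finish with one row $u_{km^2}e_1^\top$ of $V$, which has no entries of $\Xi$.

Condition 1 holds by inspection. The height is $k(10m-3)+1$. There are at most $12km^2$ unknowns $\eta_i$ and at most $12km^2$ entries of $\Xi$.

Multiplying the residual of a block on the right by $\sqrt2\,(\Omega;-I)$ eliminates $\Xi$ and leaves

$$
E^\top\Omega+E=\Omega^\top\Omega-I,\qquad[P\ \ 0]\,\Omega-[U\ \ Q]=[P\Omega_{11}-U\ \ \ PR-Q].\tag{11}
$$

Conversely, if both matrices vanish, so does the residual for the choice $\Xi=(E^\top;[P\ \ 0])$.

The block adds $\operatorname{Diag}(I,\Omega^\top\Omega)$ to $Y^\top Y$, and its squared row norms are $(1+(\Omega\Omega^\top)_{ii})/2$. Since $\|\Omega\Omega^\top-I\|=\|\Omega^\top\Omega-I\|$, condition 2 follows from (11).

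Let $\ell$ select the entry $u_0/\sqrt2$ of $Y$. A small zero of the residual satisfies (9) and $u_{km^2}=0$, so $u_0=0$ by (10). This is condition 3.

For condition 4, the implicit function theorem solves (9) with $u_0=t$. In each block take the orthogonal matrix

$$
\Omega=\begin{pmatrix}(I-RR^\top)^{1/2}&R\\-R^\top&(I-R^\top R)^{1/2}\end{pmatrix}
$$

and $U=P\Omega_{11}$. Then $\operatorname{def}(Y)=0$. The only residual is $u_{km^2}$, which is $O(t^{2^{km^2}})$ by (10). ∎

### 3.4 The worst-case exponent

It remains to fit the two systems into the prescribed dimensions. We have not optimized the constants.

**Theorem 3.7.** Let $c_0=10^{-6}$, $p\ge2$, $\max\{5p,1400\}\le r\le n$ and $\gamma>0$. There are two-view instances of (SGCCA) with at most $n$ features that, for all sufficiently small $\mu$, have a global minimizer flat of order $K$, in each of the following cases:

1. $\operatorname{rank}M\le r$ and $\log_2K\ge c_0\min\{n,rp\}$;
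2. $M\succ0$ and $\log_2K\ge c_0n$.

*Proof.* Since $p\le r/5$, Proposition 3.4 respects both dimension bounds whenever $\sigma\le r/100$ and $\tau\le n/200$. Put $s=\min\{n,rp\}$.

If $s<200r$, apply Proposition 3.5 with $m=\lfloor r/1400\rfloor$. Both restrictions hold, and $\log_2D=2m\ge r/1400\ge c_0s$. This system is spanning, so the choice $r=n$ also proves case 2.

If $s\ge200r$, apply Proposition 3.6 with

$$
m=\lfloor s/(200r)\rfloor,\qquad k=\lfloor r/(1000m)\rfloor .
$$

Here $1\le m\le p/200\le r/1000$, so $k\ge1$ and $6m-2\le p$. Also $10km\le r/100$ and $24km^2\le n/200$. Finally,

$$
\log_2D=km^2\ge\frac r{2000}\cdot\frac s{400r}\ge c_0s .\qquad∎
$$

**Corollary 3.8.** The bounds (1) hold for all $p\ge2$ and $5p\le r\le n$.

*Proof.* Theorem 3.1 gives the upper bounds. The lower bound on $\mathcal L$ for $r\ge1400$, and that on $\mathcal L_+$ for $n\ge1400$, follow from Theorem 3.7 and Proposition 2.3. In the remaining cases the claimed lower bounds are less than one, so they follow from $\theta\le1/2$. ∎

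## 4 Applications

We first check that the guaranteed exponents pass to (SLEP). The transfer theorem of [8] assumes that $f$ is twice differentiable, which $s_\mu$ is not. Its argument needs only a locally Lipschitz gradient, as we now recall.

**Proposition 4.1.** Let $X^*$ be a stationary point of (SGCCA), and let $\beta$ be sufficiently large. Then $h$ admits at $X^*$ every exponent admitted by (SGCCA). If $X^*$ is a global minimizer, then $h>f^*$ at all infeasible points near $X^*$.

*Proof.* Put $E=X^\top MX-I_p$. The identity

$$
\langle\nabla h(X),XE\rangle=\Big\langle\beta X^\top MX-\tfrac32X^\top\nabla f(\mathcal A(X)),\ E^2\Big\rangle
$$

from [8, Section 3.2] gives $E=O(\|\nabla h(X)\|)$ near $X^*$ for large $\beta$. We also have $\mathcal R(X)-X=O(\|E\|)$ and $\mathcal R(X)-\mathcal A(X)=O(\|E\|^2)$. Thus

$$
h(X)=f(\mathcal R(X))+\tfrac\beta4\|E\|^2+O(\|E\|^2),
$$

with the last constant independent of $\beta$. This proves the second assertion.

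At feasible points, $\nabla h$ has the form $\nabla f+MX\Lambda$ with $\Lambda$ symmetric, so $\|\operatorname{grad}f\|\le\|\nabla h\|$ there. As $\nabla h$ is locally Lipschitz, $\operatorname{grad}f(\mathcal R(X))=O(\|\nabla h(X)\|)$. For an admitted exponent $\theta$, it follows that

$$
|h(X)-h(X^*)|\le C\|\nabla h(X)\|^{1/(1-\theta)}+C\|\nabla h(X)\|^2 .
$$

Since $1/(1-\theta)\le2$, the first assertion follows. ∎

The next theorem shows that changing $\beta$, the map $\mathcal A$, or the whole penalty function cannot remove the degeneracy. By Proposition 4.1, it applies to (SLEP) for large $\beta$.

**Theorem 4.2.** Let $X^*$ and $K$ be as in Theorem 3.7. Take $X_t$ from Definition 2.2, and put $d_t=\operatorname{dist}(X_t,\mathcal X^*)$. Let $\varphi$ have an $L$-Lipschitz gradient on a ball $\mathcal U$ around $X^*$. Suppose that $\varphi=f$ on $\mathcal U\cap\mathcal S_M$ and $\varphi>f^*$ on $\mathcal U\setminus\mathcal S_M$. Then:

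1. The Łojasiewicz exponent of $\varphi$ at $X^*$ is at most $1/K$.
2. As $t\downarrow0$, we have $\|\nabla\varphi(X_t)\|=O(d_t^{K/2})$.
3. Fix $a>0$ and let $t$ be small. Any sequence in $\mathcal U$ with $X^0=X_t$ and $\varphi(X^i)-\varphi(X^{i+1})\ge a\|X^{i+1}-X^i\|^2$ needs at least $c\,d_t^{\,2-K}$ steps to halve its distance to $\mathcal X^*$.

*Proof.* We have $\varphi\ge f^*$ on $\mathcal U$, and the level set $\{\varphi=f^*\}$ is contained in $\mathcal X^*$. Proposition 2.3 applied to $X_t$ gives assertion 1.

For small $t$, a gradient step with stepsize $1/L$ from $X_t$ stays in $\mathcal U$. Hence $\|\nabla\varphi(X_t)\|^2\le2L(f(X_t)-f^*)$, which gives assertion 2.

If the distance is halved after $k$ steps, the Cauchy–Schwarz inequality gives

$$
\frac{d_t^2}4\le k\sum_{i<k}\|X^{i+1}-X^i\|^2\le\frac ka\big(f(X_t)-f^*\big)\le Ck\,d_t^K .\qquad∎
$$

Assertion 3 covers gradient descent on (SLEP) with stepsizes at most $1/L$, while the iterates remain in $\mathcal U$. Assertion 2 concerns every method that stops when $\|\nabla h\|\le\epsilon$, including the Barzilai–Borwein method of [8]. On these instances, that test accepts feasible points whose distance from all global minimizers is of order $\epsilon^{2/K}$, where $K\ge2^{c_0\min\{n,rp\}}$.

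## 5 Conclusion

For $p\ge2$ and $5p\le r\le n$, we determined the logarithm of the worst Łojasiewicz exponent of (SGCCA) up to a factor $O(\log p)$. The bounds match up to constants when $p$ is bounded or $n\ge rp$. In the latter case the worst exponent is $2^{-\Theta(rp)}$, and this order is reached at global minimizers. For large $\beta$, (SLEP) attains the guaranteed exponents, and no penalty of the kind in Theorem 4.2 can improve on the lower bounds.

Our instances are specially constructed, and the results do not describe typical data. The factor $\log p$ for $n<rp$ and the range $p\le r<5p$ remain open.
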